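\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{A short time-domain proof that state-space models approximate stationary Gaussian Processes on one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space models allow Gaussian Process inference on the line to run in linear time. Loper, Blei, Cunningham and Paninski showed that these models are also general: every continuous, integrable, matrix-valued stationary covariance kernel is a uniform limit of Latent Exponentially Generated (LEG) kernels, whose processes may be required to have any given number of derivatives. Their argument passes through matrix-valued spectra, a consistency theorem for kernel density estimators, and spectral mixtures of Mat\'ern kernels. We give a short proof of the full theorem which needs none of these and uses no Fourier analysis. We replace the target process by a finite Poisson average of its own values, damp the result by an exponential, and choose an orthonormal basis for the span of its derivatives. The LEG parameters are read off from this basis. The same proof covers every continuous kernel that vanishes at infinity.
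\end{abstract}

\section{Introduction}

A Gaussian Process (GP) on the line is cheap to work with when it is a linear image of a finite-dimensional Gaussian Markov process, since the cost of inference is then linear in the number of observations. It is natural to ask which covariances such state-space models can reach. \citet[Theorem 3]{loper2021} answered this question using their Latent Exponentially Generated (LEG) family. Their theorem has three features that a new proof must keep: the observations are vectors, the error is uniform over all time-lags, and the approximating process is as many times differentiable as one asks.

The earlier proofs of this and neighboring results that we know of work with spectra. \citet{loper2021} sample frequencies from the matrix-valued spectrum of the target and show that a weighted kernel density estimator converges to that spectrum. This yields a spectral mixture of Mat\'ern kernels, which they convert to LEG form. A second approach uses Wiener's Tauberian theorem, and gives pointwise \citep{samo2015} or $L^2$ \citep{dowling2021} approximation of scalar kernels. It does not control the signs of the coefficients, so it does not guarantee that the approximants are covariances.

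The simplest related argument we know is that of \citet[supplemental material]{funo2026}, who discretize the measure in Bochner's theorem and damp the resulting cosines. It treats scalar kernels on bounded intervals, and its approximating processes are not differentiable. One could extend it by using the matrix form of Bochner's theorem and damping with a Mat\'ern kernel. That would remove the density estimator from the original proof, but would keep both the spectral theory and the conversion of Mat\'ern mixtures to LEG form.

Here we stay in the time domain. We use two facts about autocorrelations of random functions. First, the target process, slightly damped, has an autocorrelation close to the target kernel. Second, the autocorrelation of a decaying exponential times a polynomial is a LEG kernel, even if the coefficients of the polynomial are random. An explicit sum connects the two. The table compares the tools required.

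\begin{center}
\small
\begin{tabular}{p{.19\textwidth}p{.42\textwidth}p{.29\textwidth}}
\toprule
Task & \citet{loper2021} & This paper\\
\midrule
Represent the target & Matrix-valued Bochner theorem & The process itself\\[3pt]
Reach a finite sum & Lebesgue differentiation, Hoeffding, Borel--Cantelli, strong law, Glick's lemma & Chebyshev's inequality, dominated convergence\\[3pt]
Find the parameters & State-space form of Mat\'ern kernels, Lyapunov equation, Kronecker products, direct sums & One orthonormal basis\\[3pt]
Get $\xi$ derivatives & Regularity of Mat\'ern mixtures & Omit the first $\xi$ terms\\
\bottomrule
\end{tabular}
\end{center}

The individual devices are classical. Tapering in time is the opening move in standard proofs of Bochner's theorem. Our sum is a truncated Sz\'asz--Mirakyan operator \citep{szasz1950}, and its convergence is Bernstein's law-of-large-numbers argument \citep[Chapter VII]{feller1971}. Filters of the form exponential times polynomial go back to the Laguerre networks of Wiener and Lee \citep{lee1960}. Taking the span of the shifts of a filter as the state space is the shift realization of linear systems theory \citep{fuhrmann1981}. Our contribution is to apply these devices to the random process itself, so that no spectrum has to be constructed or factored.

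Section \ref{sec:leg} recalls the LEG family. Sections \ref{sec:connection} and \ref{sec:generality} contain the whole proof, and Section \ref{sec:extensions} records three by-products.

\section{Stationary kernels and the LEG family}
\label{sec:leg}

A function $\Sigma:\reals\to\reals^{n\times n}$ is a \emph{positive definite stationary kernel} if every block matrix $(\Sigma(t_i-t_j))_{ij}$ is symmetric and nonnegative definite. Equivalently, $\Sigma(\tau)=\E[x(t+\tau)x(t)^\top]$ for a zero-mean stationary GP $x$. Such a kernel satisfies $\Sigma(-\tau)=\Sigma(\tau)^\top$, so we only need to specify and compare kernels at lags $\tau\geq0$.

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a random vector we write $\|v\|=(\E|v|^2)^{1/2}$, so that $|\E[uv^\top]|\leq\|u\|\,\|v\|$. Random variables that agree almost surely are identified.

\begin{definition}[\citealp{loper2021}]
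\label{def:leg}
Given $N,R\in\reals^{Q\times Q}$ and $B\in\reals^{n\times Q}$, put $G=NN^\top+R-R^\top$. Let $z$ solve
\begin{equation}
\label{eq:sde}
z(t)=z(0)-\frac12\int_0^tGz(s)\,ds+Nw(t),
\end{equation}
where $z(0)\sim\mathcal N(0,I)$ and $w$ is an independent standard Brownian motion. Then $Bz$ is a \textbf{LEG process} of \textbf{rank} $Q$. It is stationary, and its covariance is the \textbf{LEG kernel}
\[
C(\tau)=Be^{-\tau G/2}B^\top,\qquad\tau\geq0.
\]
\end{definition}

Appendix \ref{sec:known} recalls the calculation of this covariance. The original definition also allows observation noise, which we set to zero. We call a process \emph{$\xi$ times differentiable} if it has $\xi$ continuous derivatives both pathwise and in mean square.

\section{A connection between LEG kernels and damped polynomials}
\label{sec:connection}

Let $f$ be a mean-square continuous $\reals^n$-valued process on $[0,\infty)$ for which $\|f\|_2^2=\int_0^\infty\|f(t)\|^2dt$ is finite. Its \textbf{autocorrelation} is the deterministic function
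\[
K_f(\tau)=\int_0^\infty\E\left[f(t+\tau)f(t)^\top\right]dt,\qquad\tau\geq0.
\]
Changing one factor at a time and applying Cauchy--Schwarz gives, for any two such processes,
\begin{equation}
\label{eq:cs}
\sup_{\tau\geq0}|K_f(\tau)-K_g(\tau)|\leq\left(\|f\|_2+\|g\|_2\right)\|f-g\|_2.
\end{equation}

\begin{lemma}[Damped polynomials give LEG kernels]
\label{lem:poly}
Let $\lambda>0$, let $0\leq\xi\leq M$ be integers, and let $v_\xi,\dots,v_M$ be square-integrable random vectors in $\reals^n$. Put
\[
g(t)=e^{-\lambda t}\sum_{k=\xi}^Mt^kv_k.
\]
Then $K_g$ is the kernel of a $\xi$ times differentiable LEG process of rank at most $n(M+1)$.
\end{lemma}

\begin{proof}
If $g=0$, take $B=0$. Otherwise let $V$ be the real span of the coordinates $g_1,\dots,g_n$ and all their derivatives. Since $(d/dt+\lambda)^{M+1}g=0$, its dimension $Q$ is at most $n(M+1)$. Let $\phi=(\phi_1,\dots,\phi_Q)^\top$ list an orthonormal basis of $V$ for the inner product $\int_0^\infty\E[u(t)v(t)]\,dt$. As $V$ contains each $g_i$ and is closed under differentiation, there are deterministic real matrices $B,G$ with
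\[
g=B\phi,\qquad\phi'=-\tfrac12G\phi.
\]
\begin{enumerate}
\item \emph{The kernel.} The differential equation gives $\phi(t+\tau)=e^{-\tau G/2}\phi(t)$. Orthonormality says that $\int_0^\infty\E[\phi\phi^\top]dt=I$. Hence $K_g(\tau)=Be^{-\tau G/2}B^\top$.

\item \emph{The parameters.} Since $\|\phi(t)\|\to0$ as $t\to\infty$,
\[
\tfrac12(G+G^\top)=-\int_0^\infty\frac{d}{dt}\E\left[\phi(t)\phi(t)^\top\right]dt=\E\left[\phi(0)\phi(0)^\top\right].
\]
The right side is nonnegative definite, so it equals $NN^\top$ for some $N\in\reals^{Q\times Q}$. With $R=G/2$ we get $G=NN^\top+R-R^\top$.

\item \emph{The derivatives.} Put $B_j=B(-G/2)^j$. For $0\leq j<\xi$ we have $B_j\phi(0)=g^{(j)}(0)=0$, and so $|B_jN|^2=\E|B_j\phi(0)|^2=0$. Multiplying \eqref{eq:sde} by $B_j$ therefore removes the Brownian term:
\[
B_jz(t)=B_jz(0)+\int_0^tB_{j+1}z(s)\,ds,\qquad0\leq j<\xi.
\]
As $z$ is continuous, pathwise and in mean square, $Bz$ has the continuous derivatives $B_1z,\dots,B_\xi z$ in both senses.\qedhere
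\end{enumerate}
\end{proof}

\section{Generality of LEG kernels}
\label{sec:generality}

It remains to find a damped polynomial whose autocorrelation is close to the target.

\begin{theorem}[Generality of LEG kernels; \citealp{loper2021}]
\label{thm:main}
Let $\Sigma:\reals\to\reals^{n\times n}$ be a positive definite stationary kernel which is continuous and Lebesgue-integrable. Let $\xi\geq0$ be an integer and let $\varepsilon>0$. Then the kernel $C$ of some $\xi$ times differentiable LEG process satisfies
\[
\sup_{\tau\in\reals}|C(\tau)-\Sigma(\tau)|\leq\varepsilon.
\]
\end{theorem}

\begin{proof}
Let $x$ be a zero-mean GP with covariance $\Sigma$. Put $\sigma=\|x(t)\|$ and
\[
\rho(h)=\|x(t+h)-x(t)\|=\sqrt{2\tr(\Sigma(0)-\Sigma(h))}.
\]
Neither depends on $t$. The function $\rho$ is bounded and continuous, with $\rho(0)=0$.

\begin{enumerate}
\item \emph{Damping.} For $a>0$, the process $f(t)=\sqrt{2a}\,e^{-at}x(t)$ has $\|f\|_2=\sigma$ and
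\[
K_f(\tau)=e^{-a\tau}\Sigma(\tau).
\]
The bound $|\Sigma(\tau+h)-\Sigma(\tau)|\leq\sigma\rho(h)$ shows that $\Sigma$ is uniformly continuous. Being integrable, it must then vanish at infinity, since otherwise $|\Sigma|$ would exceed a positive constant on infinitely many disjoint intervals of equal length. Also $\Sigma$ is bounded, and $e^{-a\tau}\to1$ uniformly on bounded intervals as $a\to0$. We may therefore fix $a$ so that $|K_f(\tau)-\Sigma(\tau)|\leq\varepsilon/2$ for all $\tau\geq0$.

\item \emph{Averaging.} For integers $m>\xi$, put
\[
x_m(t)=\sum_{k=\xi}^{m^2}e^{-mt}\frac{(mt)^k}{k!}\,x(k/m),\qquad f_m(t)=\sqrt{2a}\,e^{-at}x_m(t).
\]
The weights are the probabilities $\Prob(P=k)$ for a Poisson variable $P$ with mean $mt$. The triangle inequality thus gives $\|x_m(t)\|\leq\sigma$ and
\begin{equation}
\label{eq:poisson}
\|x_m(t)-x(t)\|\leq\E\,\rho(P/m-t)+\sigma\,\Prob\left(P/m\notin[\xi/m,\,m]\right).
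\end{equation}
Fix $t>0$ and let $m\to\infty$. Since $P/m$ has mean $t$ and variance $t/m$, it tends to $t$ in probability, and both terms on the right tend to zero. By dominated convergence,
\[
\|f_m-f\|_2^2=\int_0^\infty2a\,e^{-2at}\,\|x_m(t)-x(t)\|^2\,dt\longrightarrow0.
\]
\end{enumerate}

By \eqref{eq:cs}, for large $m$ the function $C=K_{f_m}$ is uniformly within $\varepsilon/2$ of $K_f$, and hence within $\varepsilon$ of $\Sigma$. By Lemma \ref{lem:poly}, with $\lambda=a+m$ and $M=m^2$, it is the kernel of a $\xi$ times differentiable LEG process. Negative lags follow by transposition.
\end{proof}

Nothing is sampled in this construction. Once $a$, $m$ and $\xi$ are chosen, $C$ is a fixed linear function of the finitely many matrices $\Sigma(k/m)$ with $|k|\leq m^2$.

\section{Extensions}
\label{sec:extensions}

The proof gives somewhat more than the theorem states.

\emph{One repeated eigenvalue.} In Lemma \ref{lem:poly}, the operator $(d/dt+\lambda)^{M+1}$ annihilates $V$, so $(\lambda I-G/2)^{M+1}=0$. Theorem \ref{thm:main} therefore holds with a matrix $G$ whose only eigenvalue is the positive number $2(a+m)$. Complex eigenvalues are not needed, even for oscillating targets.

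\emph{Non-integrable kernels.} Integrability was used only to show that $\Sigma$ vanishes at infinity. The theorem thus holds for every continuous positive definite kernel with that property, including long-memory kernels. Conversely, a LEG kernel vanishes at infinity if all eigenvalues of $G$ have positive real part. Uniform limits preserve this decay, as well as continuity and positive definiteness. So the uniform closure of these LEG kernels is exactly the set of continuous positive definite kernels that vanish at infinity.

\emph{Rank and accuracy.} \citet{loper2021} note that they did not obtain a rate of convergence. Under quantitative hypotheses one can be read off from \eqref{eq:poisson}. Suppose that $|\tau\Sigma(\tau)|\leq A$ for all $\tau$ and $\rho(h)\leq L|h|^\alpha$ for all $h$, where $0<\alpha\leq1$. The damping error is then at most $aA$. Let $T$ have density $2ae^{-2at}$ on $[0,\infty)$, and given $T$ let $P$ be Poisson with mean $mT$. Then
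\[
\E(P/m-T)^2=\frac1{2am},\qquad\Prob(P>m^2)\leq\frac{\E P}{m^2}=\frac1{2am},\qquad\Prob(P=k)\leq\frac{2a}{m},
\]
the last because each Poisson weight has integral $1/m$ in $t$. Take the root mean square of \eqref{eq:poisson} at $t=T$ and apply the inequalities of Minkowski and Jensen. Together with \eqref{eq:cs}, this yields
\[
\sup_\tau|C(\tau)-\Sigma(\tau)|\leq aA+\frac{2\sigma L}{(2am)^{\alpha/2}}+2\sigma^2\left(\frac{2a\xi}{m}+\frac1{2am}\right)^{1/2}.
\]
With $a=m^{-\alpha/(2+\alpha)}$ the right side is $O(m^{-\alpha/(2+\alpha)})$. The rank is at most $n(m^2+1)$, so rank $O(n\,\varepsilon^{-2-4/\alpha})$ suffices as $\varepsilon\to0$, with a constant depending on $A,L,\alpha,\sigma,\xi$. We do not claim that this bound is sharp. Under further assumptions on the spectrum, much shorter approximations by sums of exponentials are known \citep{huang2026}.

\section{Conclusions}

The generality of LEG kernels follows from one lemma of linear algebra and the weak law of large numbers for Poisson variables. Vector observations need no separate treatment, uniformity in the lag comes from Cauchy--Schwarz, and differentiability comes from starting a sum at $k=\xi$. The argument bypasses the separate theorem of \citet{loper2021} on spectral mixtures over $\reals^d$, and does not reprove it.

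\appendix

\section{Known results}
\label{sec:known}

For completeness we verify the standard covariance formula in Definition \ref{def:leg}. The solution of \eqref{eq:sde} is the zero-mean Gaussian process
\[
z(t)=e^{-tG/2}z(0)+\int_0^te^{-(t-s)G/2}N\,dw(s),
\]
which has continuous paths. Since $G+G^\top=2NN^\top$, the derivative of $e^{-sG/2}e^{-sG^\top/2}$ in $s$ is $-e^{-sG/2}NN^\top e^{-sG^\top/2}$. Therefore
\[
\E\left[z(t)z(t)^\top\right]=e^{-tG/2}e^{-tG^\top/2}+\int_0^te^{-sG/2}NN^\top e^{-sG^\top/2}\,ds=I.
\]
For $\tau\geq0$, the vector $z(t+\tau)-e^{-\tau G/2}z(t)$ depends only on increments of $w$ after time $t$, so it is independent of $z(t)$. Hence $\E[z(t+\tau)z(t)^\top]=e^{-\tau G/2}$. Thus $z$ is stationary and mean-square continuous, it extends by stationarity to all real times, and $Bz$ has covariance $Be^{-\tau G/2}B^\top$.

\end{document}
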